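# Nearly Linear Time Box-Constrained Deblurring for Generic Spatially Varying Blurs of Fixed Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained least-squares deblurring is studied for a periodic two-dimensional image with $n$ pixels, where the point spread function has a support of fixed size and is a Lipschitz function of position. We give a randomized algorithm that reaches accuracy $\varepsilon$ in an expected $\Gamma^2 n\,\mathrm{polylog}(n/\varepsilon)$ exact arithmetic operations, for all data, all boxes and all regularization parameters $\lambda\in[0,1]$. The number $\Gamma$ measures the set on which the local transfer function is small. We then prove that $\Gamma$ is polylogarithmic in $n$ for every such blur after almost every constant perturbation of its five central coefficients. Generic blurs in this class can therefore be inverted under box constraints in nearly linear time, however ill-conditioned the problem is. The nearly linear bound does not cover transfer functions that vanish on curves, such as that of the unperturbed averaging blur.

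**AMS subject classifications:** 68U10, 65F22, 65K10, 68Q25, 90C20

**Key words:** Linear least-squares problems, box constraints, spatially varying blur, nearly linear time, smoothed analysis.

## 1. Introduction

This paper concerns the cost of solving

$$\min_{x\in\Omega}\Big\{F(x)=\tfrac12\|Ax-\mathbf c\|^2+\tfrac{\lambda^2}{2}\|Bx-\mathbf d\|^2\Big\},\qquad \Omega=\{\mathbf l\le x\le \mathbf u\},\tag{1.1}$$

where $x$ is an image on the periodic grid $(\mathbb Z/N\mathbb Z)^2$ with $n=N^2$ pixels, and the bounds may be infinite. The blur and the regularizer are

$$(Ax)(i)=\sum_{|j|\le r}a_j(i/N)\,x(i-j),\qquad (Bx)(i)=\sum_{|j|\le r}b_j(i)\,x(i-j).\tag{1.2}$$

Here $r\ge1$ is fixed and distances are taken in the maximum norm. The $a_j$ are bounded Lipschitz functions on $\mathbb R^2/\mathbb Z^2$, and the $b_j$ are merely bounded. The coefficients may be real vectors of fixed length, so $B$ may be the discrete gradient and $A$ may consist of several frames.

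Chan, Tao and Yuan [3] found that imposing the box improves the restored image appreciably. For spatially invariant blurs they designed a linearized alternating direction method of multipliers (ADMM) that costs $O(n\log n)$ per iteration. They proved its convergence, and suggested the multiframe problem as an extension. Their work raises the question of whether the *whole solution* of (1.1) can be obtained at about the cost of one such iteration.

The available bounds are polynomially larger. If the Hessian has condition number $\kappa$, ADMM with exact subproblems and a tuned penalty needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations [9]. Reduced Newton, active-set and multilevel methods are effective in practice [2, 11, 17], as are patchwise treatments of spatially varying blur [12, 13]. We know of no nearly linear bound for them that is uniform in $\lambda$. Such bounds exist for obstacle problems with a Laplacian [4, 19], and scalable two-level methods exist for fourth-order problems [15]. However, $A^\top A$ is in general neither an M-matrix nor elliptic. Its nearly null vectors oscillate, at frequencies that change across the image.

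Interior point methods avoid polynomial dependence on $\kappa$. They solve linear programs of polylogarithmic treewidth in nearly linear time [8], and those with $m$ variables and separators of size $m^\alpha$ in about $m+m^{1/2+2\alpha}$ operations [7]. A pixel grid has $\alpha=1/2$, which gives the exponent $3/2$. Even without constraints, nested dissection costs $O(n^{3/2})$, or about $n^{\omega/2}$ with fast matrix multiplication of exponent $\omega$ [10].

Here we obtain the exponent $1$ for generic blurs. Let $\hat a(y,\xi)=\sum_j a_j(y)e^{-\mathrm i j\cdot\xi}$ be the local transfer function, and let meas denote the uniform probability measure on $[-\pi,\pi]^2$. Put

$$X_\delta(y)=\delta^{-2}\operatorname{meas}\{\xi:\|\hat a(y,\xi)\|\le\delta\},\qquad \Gamma=1+\sup_{\delta\ge N^{-1/2}}\int X_\delta(y)^2\,dy.\tag{1.3}$$

We prove two results for the periodic model (1.2), in exact arithmetic.

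* For all data, all boxes and all $\lambda\in[0,1]$, problem (1.1) can be solved to accuracy $\varepsilon$, with high probability, in an expected $\Gamma^2n\,\mathrm{polylog}(n/\varepsilon)$ operations (Theorem 3.1).
* For any blur (1.2), adding almost any five constants to its central coefficients makes $\Gamma=O(\log^6n)$, with a constant depending on the perturbation (Theorem 4.1). In particular, almost every spatially invariant kernel of fixed support admits a nearly linear solver.

The perturbation need not remove the zeros of $\hat a$, which may move, merge and disappear as $y$ varies. To our knowledge, the bound is new for this class of spatially varying blurs even when $\Omega=\mathbb R^n$.

The main step replaces the pixel grid by a thinner graph without relaxing any constraint. At scales below $n^{1/4}$ pixels, we duplicate overlapping parts of the image until their interactions form trees. At larger scales we keep a planar coarse problem with about $n^{1/2}$ unknowns. After padding, the resulting linear program has $\alpha=1/4$, the largest value for which the bound of Ref. [7] is nearly linear.

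Several ingredients are borrowed. The outer loop is iterative refinement, as in Refs. [1, 4]. The compression of matrix powers follows diffusion wavelets [5]. The duplication builds on constraint decomposition [19] and the fictitious space method [14]. The perturbation model is that of smoothed analysis [18].

Section 2 describes the algorithm, and Section 3 proves its convergence and complexity. Section 4 estimates $\Gamma$, and Section 5 contains final remarks.

## 2. The Multilevel Lifting Approach

Fix $0\le\lambda\le1$, $0<\varepsilon\le1/2$ and $x^0\in\Omega$. Constants implied by $\lesssim$ and $O$ depend only on $r$ and on the lengths, bounds and Lipschitz constants of the coefficients. The symbol $\tilde O$ also hides a fixed power of $\log(n/\varepsilon)$. We count exact real operations, including comparisons, square roots and uniform random samples. We assume that $N$ exceeds a suitable constant, since a problem of bounded size can be solved by enumerating active sets.

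### 2.1. The residual problem

Let $c_0\ge1$ be a constant such that $C=c_0^{-1}\binom{A}{\lambda B}$ has norm at most $1$. Put

$$\mu=\frac{\varepsilon}{c_0^2n},\qquad F_\mu(x)=c_0^{-2}F(x)+\frac\mu2\|x-x^0\|^2,\qquad H=C^\top C+\mu I.$$

Then $\mu I\preceq H\preceq2I$. At an iterate $x\in\Omega$ with $g=\nabla F_\mu(x)$, the exact correction $v^*$ minimizes

$$Q(v)=g^\top v+\tfrac12\|v\|_H^2\quad\text{over }\Omega-x.$$

The objective gap is $\Delta=-Q(v^*)$.

We normalize this problem by the number $\Delta_0=-\min_{v\in\Omega-x}(g^\top v+\|v\|^2)$, which is computed entrywise. We have $\Delta_0\le\Delta$, and testing with $\mu v^*/2$ gives $\Delta_0\ge\mu\Delta/2$. Thus $x$ is optimal if $\Delta_0=0$. Otherwise we divide $v$, $g$ and the box by $\sqrt{\Delta_0}$, and keep the same notation. Since $\|v^*\|_H^2\le2\Delta$ by strong convexity, we then have

$$1\le\Delta\le R,\qquad\|v^*\|\le R,\qquad\text{where }R=2/\mu.\tag{2.1}$$

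Every feasible $v$ now satisfies $g^\top v\ge-1-\|v\|^2$, and it stays feasible if some entries are set to zero. Together with $g^\top v^*\le0$, this gives $|g_iv_i^*|\le1+R^2$. Let $I_i$ be the part of the $i$th feasible interval on which $|t|\le R$ and $|g_it|\le2R^2$. It is a closed interval containing $0$ and $v_i^*$.

### 2.2. The local spaces

Put

$$L=\lfloor\tfrac12\log_2N\rfloor,\qquad m_\ell=N2^{\ell-\lceil\log_2N\rceil}\in(2^{\ell-1},2^\ell]\quad(0\le\ell\le L).$$

Partition $\mathbb R^2/N\mathbb Z^2$ dyadically into half-open squares of side $m_\ell$. Their pixel sets are the *cells* of level $\ell$. A cell of level $0$ has at most one pixel. We write $1_P$ for multiplication by the indicator of a set $P$.

Define

$$T=I-C^\top C,\qquad T_\ell=T^{4^\ell},$$

$$\eta_\ell=\mu(200n)^{\ell-L},\qquad q=\ln(2/\eta_0),\qquad\rho_\ell=2r\big\lceil2^\ell\sqrt{2q}\,\big\rceil.$$

Note that $0\preceq T\preceq I$ and $q=\tilde O(1)$.

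For each cell $P$ we construct an orthonormal basis of a space $V_P$ of images supported in $P$. Let $d_P=\dim V_P$. Let $V_\ell$ be the sum of the spaces of level $\ell$, and $\Pi_\ell$ the orthogonal projector onto it. Start with the pixel basis of $V_0=\mathbb R^n$ and with $\tilde T_0=T$. For $\ell=1,\dots,L$, proceed as follows.

1. Form $Z=\tilde T_{\ell-1}^4$ in the basis of $V_{\ell-1}$.
2. For each cell $P$ of level $\ell$, start from $V_P=\{0\}$ and consider the vectors $1_PZ\phi$, where $\phi$ runs over that basis. While one of them is farther than $36\eta_{\ell-1}$ from $V_P$, adjoin it by a Gram–Schmidt step.
3. Obtain $\tilde T_\ell$ from $\Pi_\ell Z\Pi_\ell$ by deleting the blocks between cells at distance greater than $\rho_\ell$.

### 2.3. The lifted problem

Let $K$ be the least power of two with $K\ge L+100r$. Independently for each $k<L$, take a uniformly shifted grid of squares of side $Km_k$. Let $\chi_{k,j}(i)$ be the fraction of the square $i+[0,m_k]^2$ that lies in the $j$th grid square. Then

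$$\sum_j\chi_{k,j}=1,\qquad\sum_j|\chi_{k,j}(i)-\chi_{k,j}(i')|\le4|i-i'|/m_k.\tag{2.2}$$

A *node* of level $\ell$ is a tuple $\nu=(j_{L-1},\dots,j_\ell)$ for which

$$\chi_\nu=\prod_{k=\ell}^{L-1}\chi_{k,j_k}$$

is nonzero at some pixel. Its parent $\nu^-$ is obtained by removing the last index. The root $\varnothing$ has level $L$, and $\chi_\varnothing=1$. We write $\mathcal N_\ell$ for the set of nodes of level $\ell$. For $\nu\in\mathcal N_\ell$, let $U_\nu$ be the union of the cells of level $\ell$ within distance $r$ of the support of $\chi_\nu$. Except at the root, it consists of $O(K^2)$ cells.

Each $\nu\in\mathcal N_\ell$ carries its own unknown $w_\nu\in V_\ell$, supported in $U_\nu$. We call $w=(w_\nu)$ *admissible* if $w_\nu(i)\in I_i$ for all $\nu\in\mathcal N_0$ and $i\in U_\nu$, and all other basis coordinates lie in $[-R,R]$. The corresponding image is

$$Sw=\sum_{\nu\in\mathcal N_0}\chi_\nu w_\nu.$$

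Each entry of $Sw$ is a convex combination, so $Sw\in\prod_iI_i$ for admissible $w$.

Disagreement between a node $\nu\in\mathcal N_\ell$ and its parent is measured by

$$E_\nu(e)=\sum_i\chi_\nu(i)\|(Ce)(i)\|^2+4^{-\ell}\sum_i\omega_\nu(i)e(i)^2,$$

where

$$\omega_\nu(i)=\chi_\nu(i)+2^\ell\sum_{|i'-i|\le r}|\chi_\nu(i')-\chi_\nu(i)|.$$

The form $E_\nu$ depends only on the values of $e$ in $U_\nu$. The *lifted problem* is to minimize, over admissible $w$,

$$\Phi(w)=g^\top Sw+\beta E(w),\qquad E(w)=\|w_\varnothing\|_H^2+\sum_{\nu\ne\varnothing}E_\nu(w_\nu-w_{\nu^-}).\tag{2.3}$$

We take $\beta=c_1(L+1)$ and $\gamma=4c_2\beta$, with the constants $c_1,c_2\ge1$ of Lemma 3.3.

### 2.4. The algorithm

> **Algorithm 1: The multilevel lifting algorithm for (1.1)**
>
> Construct the local spaces and the nodes, and set $x=x^0$.
>
> Repeat $\lceil4\gamma\ln(n/\varepsilon)\rceil$ times:
>
> 1. Compute $g$ and $\Delta_0$. Stop if $\Delta_0=0$, and otherwise normalize as in Section 2.1.
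> 2. Compute $w$ by applying Lemma 3.4 to (2.3) with $\tau=1/(2\gamma)$.
> 3. Replace $x$ by $x+\sqrt{\Delta_0}\,Sw$ if this point lies in $\Omega$ and decreases $F_\mu$.
>
> Return $x$.

**Remark 2.1.** The algorithm does not need to know $\Gamma$ or the zeros of $\hat a$. They enter only through the dimensions $d_P$, and so affect only the cost.

## 3. Convergence and Complexity

We first bound the local dimensions. We then compare the lifted and residual problems, and finally show how to solve the lifted problem.

**Lemma 3.1.** *Let $P$ be a cell of level $\ell\ge1$, and let $P^+$ be the set of pixels within distance $\rho_\ell$ of $P$. Then $\|(I-1_{P^+})T_\ell1_P\|\le\eta_0$. Moreover, $T_\ell1_P$ is within $3\eta_0$ of a matrix of rank at most $k_P$, where the numbers $k_P$ at level $\ell$ satisfy*

$$\sum_Pk_P^2\lesssim q^4\,\Gamma n4^{-\ell},\qquad\max_Pk_P^2\lesssim q^4\,\Gamma4^\ell.\tag{3.1}$$

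*Proof.* For positive integers $t$ and $D$, some polynomial $p$ of degree at most $D$ satisfies $|p(s)-s^t|\le2e^{-D^2/(2t)}$ on $[-1,1]$; see Ref. [16]. Take $t=4^\ell$ and $D=\lceil2^\ell\sqrt{2q}\,\rceil$, so that the error is at most $\eta_0$.

Let $T_+$ be the principal submatrix of $T$ on $P^+$. Since $T$ couples only pixels within distance $2r$, we have $p(T)1_P=p(T_+)1_P$. This proves the first assertion, and also gives $\|T_\ell1_P-T_+^t1_P\|\le2\eta_0$.

Let $\mathcal E$ be the span of the eigenvectors of $T_+$ with eigenvalue greater than $1-q/t$, and put $k_P=\dim\mathcal E$. On its orthogonal complement, $T_+^t$ has norm at most $e^{-q}\le\eta_0$. This proves the rank assertion.

To estimate $k_P$, let $y$ be any point within distance $2^{-\ell}$ of the square of $P$, rescaled to the unit torus. Let $A_y$ be convolution with the frozen kernel $(a_j(y))_j$. Because $4^\ell\le N$, on all pixels within distance $r$ of $P^+$ the coefficients of $A$ and $A_y$ differ by

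$$O\big(2^{-\ell}+\sqrt q\,2^\ell/N\big)=O\big(\sqrt q\,2^{-\ell}\big).$$

Every $v\in\mathcal E$ satisfies $\|Cv\|^2\le q4^{-\ell}\|v\|^2$, and hence $\|A_yv\|\lesssim\sqrt q\,2^{-\ell}\|v\|$.

Regard $\mathcal E$ as a space of functions on a periodic grid of side $M$, where $M$ is the side of $P^+$ plus $2r+1$, or $N$ if that is smaller. This does not change $\|A_yv\|$, and $2^\ell\le M\lesssim\sqrt q\,2^\ell$. The Fourier transform diagonalizes $A_y^\top A_y$ on this grid. By the min-max principle, at least $k_P$ grid frequencies satisfy $\|\hat a(y,\xi)\|\lesssim\sqrt q\,2^{-\ell}$.

These frequencies are the centres of disjoint squares of measure $M^{-2}$. Since $\hat a$ is Lipschitz in $\xi$, on all these squares $\|\hat a\|\le\delta:=c\sqrt q\,2^{-\ell}$, for a constant $c\ge1$. Therefore

$$k_P\le M^2\delta^2X_\delta(y)\lesssim q^2X_\delta(y),$$

and $\delta\ge N^{-1/2}$. Square this inequality. Averaging over the rescaled square of $P$, whose area is of order $4^\ell/n$, and summing over $P$ gives the first bound in (3.1). Averaging over a ball of radius $2^{-\ell}$ gives the second. □

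**Lemma 3.2.** *For $0\le\ell\le L$ we have $\|(I-\Pi_\ell)T_\ell\|\le\mu$, and the cells of level $\ell$ satisfy*

$$\sum_P(1+d_P)^2=\tilde O(\Gamma n4^{-\ell}),\qquad\sum_P(1+d_P)^4=\tilde O(\Gamma^2n).\tag{3.2}$$

*All the bases, including their pixel values, are computed in $\tilde O(\Gamma^2n)$ operations.*

*Proof.* We show by induction that $\|(I-\Pi_\ell)T_\ell\|$ and $\|\tilde T_\ell-T_\ell\|$ are at most $\eta_\ell$. Both vanish for $\ell=0$. Write $\eta=\eta_{\ell-1}$. The induction hypothesis gives $\|Z-T_\ell\|\le15\eta$.

There are at most $n$ cells of level $\ell$ and at most $n$ basis vectors $\phi$. The stopping rule therefore bounds the Frobenius norm of $(I-\Pi_\ell)Z$ by $36n\eta$. Since $T_\ell$ is symmetric,

$$\|(I-\Pi_\ell)T_\ell\|\le(36n+15)\eta,\qquad\|\Pi_\ell Z\Pi_\ell-T_\ell\|\le(72n+45)\eta.$$

By Lemma 3.1, each deleted block has norm at most $16\eta$. The deletion thus changes the matrix by at most $16n\eta$. This completes the induction.

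Next put $\zeta=18\eta$. The singular values of $1_PZ$ are at most $2$, and by Lemma 3.1 at most $k_P$ of them exceed $\zeta$. The $d_P$ selected columns span a volume of at least $(2\zeta)^{d_P}$. If $d_P\ge k_P$, this volume is at most $2^{k_P}\zeta^{d_P-k_P}$. Hence in all cases

$$d_P\le k_P\log_2(2/\zeta)\lesssim qk_P.$$

Now (3.2) follows from (3.1) and $\sum k_P^4\le(\max k_P^2)\sum k_P^2$. At level $0$ it is immediate.

Each $\tilde T_\ell$ has $O(q)$ nonzero blocks in every block row and column. By the inequality of arithmetic and geometric means, the products and Gram–Schmidt steps cost $\tilde O(\sum_P(1+d_P)^3)$, with the sum over all levels. The pixel values of the basis of $V_P$ are obtained from those of its four subcells $P'$ in $O(4^\ell d_P\sum_{P'}d_{P'})$ operations. Both totals are $\tilde O(\Gamma^2n)$ by (3.2). □

The next lemma shows that the lifting loses only a factor $O(\log n)$.

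**Lemma 3.3.** *There are constants $c_1,c_2\ge1$ such that, for every choice of the shifts:*

(i) *$\tfrac12\|Sw\|_H^2\le c_1(L+1)E(w)$ for all $w$;*

(ii) *each $v\in\prod_iI_i$ with $\|v\|\le R$ equals $Sw$ for an admissible $w$ with $E(w)\le c_2\|v\|_H^2$.*

*Proof.* Changing one factor of $\chi_\nu$ at a time and using (2.2), we obtain

$$\sum_{\nu\in\mathcal N_\ell}|\chi_\nu(i)-\chi_\nu(i')|\lesssim2^{-\ell}|i-i'|,\qquad\sum_{\nu\in\mathcal N_\ell}\omega_\nu(i)\lesssim1.\tag{3.3}$$

(i) Put $e_\nu=w_\nu-w_{\nu^-}$ and $f_\ell=\sum_{\nu\in\mathcal N_\ell}\chi_\nu e_\nu$. The cutoffs of the children of a node sum to its own cutoff, so $Sw=w_\varnothing+\sum_{\ell<L}f_\ell$. Writing $C(i,i')$ for the coefficients of $C$, we have

$$(Cf_\ell)(i)=\sum_\nu\chi_\nu(i)(Ce_\nu)(i)+\sum_\nu\sum_{|i'-i|\le r}C(i,i')\big(\chi_\nu(i')-\chi_\nu(i)\big)e_\nu(i').$$

By convexity, the first sum has squared norm at most $\sum_\nu\chi_\nu(i)\|(Ce_\nu)(i)\|^2$. By the Cauchy–Schwarz inequality and (3.3), the squared norm of the second is

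$$\lesssim2^{-\ell}\sum_\nu\sum_{|i'-i|\le r}|\chi_\nu(i')-\chi_\nu(i)|\,e_\nu(i')^2.$$

Also $f_\ell^2\le\sum_\nu\chi_\nu e_\nu^2$ and $\mu\le4^{-\ell}$. Summing over $i$ gives $\|f_\ell\|_H^2\lesssim\sum_{\nu\in\mathcal N_\ell}E_\nu(e_\nu)$. Since $Sw$ is a sum of $L+1$ terms, (i) follows.

(ii) Let $v_0=v$ and $v_\ell=\Pi_\ell T_\ell v$ for $\ell\ge1$. For $\nu\in\mathcal N_\ell$, put $w_\nu=1_{U_\nu}v_\ell$. Then $Sw=v$, and $w$ is admissible because $\|v_\ell\|\le R$. By (3.3),

$$E(w)\lesssim\|v_L\|_H^2+\sum_{\ell<L}\big(\|C(v_\ell-v_{\ell+1})\|^2+4^{-\ell}\|v_\ell-v_{\ell+1}\|^2\big).$$

By Lemma 3.2 we may replace $v_\ell$ by $T_\ell v$ for $\ell\ge1$. This costs a constant factor and an additive term $O(L\mu^2\|v\|^2)=O(\|v\|_H^2)$. Clearly $\|T_Lv\|_H\le\|v\|_H$.

For the remaining sum, consider an eigenvalue $s\in[0,1]$ of $C^\top C$. Put $t_0=1$, $t_\ell=(1-s)^{4^\ell}$ for $\ell\ge1$, and $\theta_\ell=t_\ell-t_{\ell+1}$. Then $\theta_\ell\ge0$, $\sum\theta_\ell\le1$ and $\theta_\ell\le1-t_{\ell+1}\le4^{\ell+1}s$. Hence

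$$\sum_{\ell<L}(s+4^{-\ell})\theta_\ell^2\le5s.$$

By the spectral theorem, the sum is at most $5\|Cv\|^2$. □

We now need two published results. A *balanced separator* of a graph with nonnegative vertex weights is a vertex set whose removal leaves components of at most $2/3$ of the total weight.

**Theorem A** (Djidjev [6]). *A planar graph with nonnegative vertex weights and nonnegative vertex costs $a_b$ has a balanced separator of total cost $O\big((\sum_ba_b^2)^{1/2}\big)$, which can be found in linear time.*

The *dual graph* of a matrix has one vertex for each row. Two rows are adjacent if some column is nonzero in both.

**Theorem B** (Dong, Goranci, Li, Sachdeva and Ye [7], the case $\alpha=1/4$). *Consider the linear program $\min\{f^\top t:\mathsf Mt=\mathsf b,\ t\in[0,1]^m\}$, where $\mathsf M$ has full row rank and some feasible point lies in $[1/4,3/4]^m$. Suppose that every $k$-vertex subgraph of the dual graph of $\mathsf M$ has, for any vertex weights, a balanced separator of size $O(k^{1/4})$ computable in nearly linear time. Then for $0<\epsilon\le1/2$ one can find, with high probability, a feasible point whose value is within $\epsilon\|f\|\sqrt m$ of the minimum, in $m\,\mathrm{polylog}(m/\epsilon)$ operations.*

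Theorem B requires small separators in *every* subgraph. The lifted problem need not have them, because it contains a planar coarse problem and dense blocks of unequal sizes. The next lemma removes this obstacle by padding.

**Lemma 3.4.** *Let $\mathcal G$ be a graph of bounded degree, consisting of a planar graph $\mathcal G_0$ and trees that are each attached at one vertex of $\mathcal G_0$. Each vertex $b$ owns $d_b$ variables, each confined to a closed interval. For a constant $\rho$, put*

$$D_b=1+\sum_{\operatorname{dist}(b,b')\le\rho}d_{b'},\qquad Y=\sum_{b\in\mathcal G_0}D_b^2,\qquad W=Y^2+\sum_{b\in\mathcal G}D_b^4.$$

*Let $M_b$ have at most $D_b$ rows and involve only the variables counted in $D_b$, and let $f$ be a vector. Suppose that the entries of the $M_b$, and the quantities $z_k$ and $f_kz_k$ for all feasible $z$, are bounded in absolute value by $R_1\ge2$. Then for $0<\tau<1$, using $W\,\mathrm{polylog}(WR_1/\tau)$ operations, one finds with probability at least $1/2$ a feasible $z$ such that*

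$$f^\top z+\sum_b\|M_bz\|^2\le\min_{z'\ \mathrm{feasible}}\Big\{f^\top z'+2\sum_b\|M_bz'\|^2\Big\}+\tau.\tag{3.4}$$

*Proof.* **Step 1: a circuit.** Send each variable along a breadth-first search tree to all vertices within distance $\rho$ of its owner. Vertex $b$ then has $O(D_b)$ inputs, namely its own variables and the incoming copies. It has $O(D_b)$ outputs, namely the outgoing copies and the entries of $M_bz$.

Realize the linear map from inputs to outputs by a rectangular array of $O(D_b^2)$ gates. Inputs travel along the rows, and partial sums travel along the columns. Each gate passes on its row value and adds the appropriate multiple of it to the column value. Each array is a planar graph.

Now replace the wires between gates by *chains* of copying gates, with the following lengths:

* $D_b^2$ for a wire inside the array of $b$;
* $\max(D_b,D_{b'})^3$ for a wire along a tree edge $bb'$;
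* $Y\max(D_b,D_{b'})$ for a wire along an edge $bb'$ of $\mathcal G_0$.

The last length is also at least $\max(D_b,D_{b'})^3$. An edge $bb'$ carries $O(\min(D_b,D_{b'}))$ wires, so the padded circuit has $O(W)$ gates.

**Step 2: separators.** Take a weighted induced subgraph of the padded circuit with $k$ gates and total weight $1$. Call a chain *complete* if it and both adjoining array gates belong to this subgraph. Form a reduced graph whose vertices are the array gates in the subgraph and whose edges are the complete chains. Assign the weight of each chain or chain fragment to an array gate adjoining it in the subgraph, if there is one. Call a component *heavy* if its weight exceeds $2/3$. We separate the reduced graph in three stages, cutting a chain by deleting its adjoining array gates.

First, group each $b\in\mathcal G_0$ with its attached trees, and give $b$ the weight of this group. Let its cost $a_b$ be the number of complete chains along edges of $\mathcal G_0$ at $b$. Then $a_b\lesssim D_b$, and $\sum_ba_bYD_b\le2k$ because the chains are disjoint. Hence

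$$\sum_ba_b^2\lesssim\min(Y,k/Y)\le\sqrt k.$$

Apply Theorem A to the groups that meet the subgraph, and cut the chains counted in the cost of the separator. This deletes $O(k^{1/4})$ gates. Any heavy component now lies in one group.

Second, that group is a tree. Choose a weighted centroid $b$ of it, and cut all complete chains between the array of $b$ and other arrays. Their number is

$$O\big(\min(D_b,k/D_b^3)\big)=O(k^{1/4}).$$

Any heavy component now lies in the array of $b$.

Third, that array contains $O(\min(D_b^2,k/D_b^2))=O(\sqrt k)$ complete chains. A heavy component is therefore a connected planar graph with $O(\sqrt k)$ vertices. Theorem A with unit costs separates it with $O(k^{1/4})$ gates.

Return to the original subgraph. Delete the chosen array gates, together with the first and last gate of each chain adjoining them. Every remaining component is a path or has weight at most $2/3$, and one more deletion splits a heavy path. We have found a balanced separator of size $O(k^{1/4})$, in time nearly linear in $k$.

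**Step 3: the linear program.** Introduce one variable for each wire, and one equation for each wire that leaves a gate. The dependencies with nonzero coefficients are acyclic. The equations are thus unit triangular in the variables they define, and have full row rank.

Each gate has at most two equations. Two equations share a variable only if their gates are equal or adjacent. The separators of Step 2 therefore give separators of the same order in every subgraph of the dual graph.

For feasible $z$, every wire value is bounded by some $R_2=O(WR_1^2)$. Confine all wires other than the entries of $z$ to $[-2R_2,2R_2]$. Let $\varphi$ be the piecewise linear interpolant of $s^2$ at $0$ and at the points $\pm2R_22^{-j}$, $j=0,1,\dots$, down to a smallest positive breakpoint $s_0$. Then

$$s^2\le\varphi(s)\le2s^2+s_0^2\qquad(|s|\le2R_2).$$

Replace the square of each entry of $M_bz$ by $\varphi$ of that entry. Choose $s_0$ so that the terms $s_0^2$ sum to at most $\tau/2$. This needs $O(\log(WR_1/\tau))$ pieces per entry.

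Finally, write each variable as its lower endpoint plus $\sum_j\Lambda_jt_j$, with $t_j\in[0,1]$. Here the $\Lambda_j$ are the lengths of the pieces on which its cost is linear. Charge $t_j$ the increase of the cost over its piece. By convexity, the least charge for a given value of the variable equals its cost, up to a fixed additive constant.

This substitution preserves the full row rank and adds no edge to the dual graph. The new cost vector has norm polynomial in $WR_1/\tau$. To obtain a feasible point with all $t_j\in[1/4,3/4]$, take $z$ at the centre of its box, and give the $t_j$ of each wire a common value. Theorem B, applied with additive error $\tau/2$, now gives (3.4). □

**Lemma 3.5.** *The lifted problem has the form required in Lemma 3.4, with $\log(WR_1)=O(\log(n/\varepsilon))$ and $\mathbb EW=\tilde O(\Gamma^2n)$. It can be assembled in an expected $\tilde O(\Gamma^2n)$ operations.*

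*Proof.* Partition the torus into unshifted dyadic tiles of side $Km_{L-1}$. Each tile owns the coordinates of $w_\varnothing$ on its $K^2/4$ cells. The tiles form a toroidal grid of even side $p$. Merge the tiles related by the reflections $j_1\mapsto p-1-j_1$ and $j_2\mapsto p-1-j_2$. This gives a planar grid $\mathcal G_0$ with four tiles at each vertex.

Every node $\nu\ne\varnothing$ owns the coordinates of $w_\nu$. Attach each node of level $L-1$, with its descendants, to the tile containing the lower left corner of its grid square. Each tile receives one node, and each node other than the root has $O(1)$ children. The resulting graph $\mathcal G$ has bounded degree.

Split $\|w_\varnothing\|_H^2$ into its pixel contributions from the different tiles, and assign $E_\nu$ to $\nu$. Every term of $\beta E$ then involves only vertices within a constant distance $\rho$ of the vertex to which it is assigned. A pivoted Cholesky factorization of the Gram matrix at $b$ gives $M_b$. Its entries are $O(\sqrt\beta)$, because the bases are orthonormal. By the definition of $I_i$, we may take $R_1=O(R^2)$.

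For a cell $P$ of level $\ell<L$, let $n_P$ be the number of nodes $\nu\in\mathcal N_\ell$ for which $P$ is one of the cells of $U_\nu$. For each $k\ge\ell$, the grid square with index $j_k$ must meet a fixed square of side

$$m_\ell+2r+m_k\le(2+4r)m_k.$$

The number of such indices is at most $4$, and its expectation is at most $(1+(2+4r)/K)^2$. The shifts are independent and $K\ge L$, so

$$n_P\le4^{L-\ell},\qquad\mathbb En_P\lesssim1.\tag{3.5}$$

The first bound shows that $W$ is always polynomial in $n$.

Each vertex of $\mathcal G$ owns coordinates from $O(K^2)$ cells. Set $n_P=1$ at level $L$. Bounded degree, Hölder's inequality, (3.2) and (3.5) give

$$\mathbb E\sum_bD_b^4\lesssim K^6\sum_{\ell\le L}\sum_P(1+d_P)^4\,\mathbb En_P=\tilde O(\Gamma^2n).$$

Only the levels $\ell\ge L-\rho$ contribute to $Y$. There $n_P=O(1)$ for all shifts, and $4^\ell$ is of order $N$. By (3.2), $Y=\tilde O(\Gamma N)$, and so $Y^2=\tilde O(\Gamma^2n)$.

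Finally, the cutoffs and the Gram matrix at a vertex $b$ of level $\ell$ are computed from pixel values in $\tilde O(4^\ell D_b^2)$ operations. The factorization takes $O(D_b^3)$ operations. The expected total is $\tilde O(\Gamma^2n)$, again by (3.2) and (3.5). □

We can now prove the main theorem. Problem (1.1) has a minimizer, since it is a convex quadratic program that is bounded below.

**Theorem 3.1.** *Let $A$ and $B$ be as in (1.2), and let $0\le\lambda\le1$ and $0<\varepsilon\le1/2$. For any data, any box $\Omega$ and any $x^0\in\Omega$, Algorithm 1 returns $x\in\Omega$ such that, with probability at least $1-1/n$,*

$$F(x)-F(x^*)\le\varepsilon\big(F(x^0)-F(x^*)+\|x^0-x^*\|^2\big)\tag{3.6}$$

*for every minimizer $x^*$ of (1.1). Its expected number of exact arithmetic operations is*

$$O\big(\Gamma^2\,n\log^c(n/\varepsilon)\big),$$

*where $c$ is an absolute constant. The implied constant is independent of $\lambda$, the data and the box.*

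*Proof.* Consider one iteration, normalized as in Section 2.1. Apply Lemma 3.3(ii) to $v^*/\gamma$. Since $\gamma=4c_2\beta$, it gives an admissible $w'$ with

$$g^\top Sw'+2\beta E(w')\le\frac{g^\top v^*}{\gamma}+\frac{2c_2\beta}{\gamma^2}\|v^*\|_H^2=-\frac\Delta\gamma.$$

By Lemma 3.3(i), (3.4) and $\Delta\ge1$, with probability at least $1/2$ the computed $w$ is admissible and satisfies

$$Q(Sw)\le\Phi(w)\le-\frac\Delta\gamma+\frac1{2\gamma}\le-\frac\Delta{2\gamma}.$$

The step is then feasible, and it multiplies the gap in $F_\mu$ by at most $1-1/(2\gamma)$. In every other case the gap does not increase. Each iteration therefore multiplies the expected gap by at most $1-1/(4\gamma)$.

At termination, the expected gap is at most $\varepsilon/n$ times the initial gap. By Markov's inequality, with probability at least $1-1/n$,

$$F_\mu(x)\le(1-\varepsilon)\min_\Omega F_\mu+\varepsilon F_\mu(x^0)\le(1-\varepsilon)F_\mu(x^*)+\varepsilon F_\mu(x^0).$$

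Multiplying by $c_0^2$ and using $c_0^2\mu\le\varepsilon$ gives (3.6).

There are $O(\log n\log(n/\varepsilon))$ iterations. The cost bound follows from Lemmas 3.2, 3.4 and 3.5. □

If the Hessian of $F$ has least eigenvalue $s>0$, then $\|x-x^*\|^2\le2(F(x)-F(x^*))/s$. Approximating the restored image itself thus adds only a polylogarithmic dependence on $1/s$.

## 4. Application to Generic Blurs

In this Section, we estimate $\Gamma$. We begin with a criterion that can be checked for a given blur.

**Proposition 4.1.** *Suppose that the real derivative $\partial_\xi\hat a$ has rank two at every zero $(y,\xi)$ of $\hat a$. Then $\Gamma$ is bounded independently of $N$, by a constant depending on the blur.*

*Proof.* By compactness, there is $c>0$ such that the least singular value of $\partial_\xi\hat a$ is at least $c$ wherever $\|\hat a\|\le c$. Partition the frequency torus into squares of a sufficiently small fixed side. If a square contains a point where $\|\hat a(y,\cdot)\|\le c$, then throughout that square

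$$\|\hat a(y,\xi)-\hat a(y,\xi')\|\ge\tfrac c2\|\xi-\xi'\|.$$

For $\delta\le c$, the sublevel set in each square therefore has diameter at most $4\delta/c$. For $\delta>c$ we have $X_\delta\le c^{-2}$. Thus $X_\delta(y)$ is uniformly bounded. □

This covers, for example, two symmetric frames whose zero curves are regular and cross transversally wherever they meet. It also covers the identity and the discrete gradient. If $B$ is one of these two operators, the case $\lambda>1$ is therefore nearly linear for every blur (1.2): divide $F$ by $\lambda^2$ and exchange the roles of $A$ and $B$.

The criterion fails when two zeros merge as $y$ varies, and a small perturbation need not prevent this. We handle all such degeneracies together by a second-moment calculation of Kac–Rice type. For $h\in\mathbb R^5$, let $a^h$ be obtained by adding the constants $h_j$ to $a_j$ for $j\in\{0,\pm e_1,\pm e_2\}$. If there are several frames, only the first is changed. Write $X_\delta^h$ and $\Gamma^h$ for the corresponding quantities in (1.3).

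**Lemma 4.1.** *Let $h$ be uniform on $[0,\sigma]^5$, where $0<\sigma\le1$. For every blur, every $y$ and every $0<\delta\le1/2$,*

$$\mathbb E\,X_\delta^h(y)^2\lesssim\sigma^{-4}\ln^4(1/\delta).$$

*Proof.* It suffices to treat one frame, since further frames only shrink the sublevel set. The perturbation adds

$$h_0+\alpha_1\cos\xi_1+\alpha_2\cos\xi_2-\mathrm i(\beta_1\sin\xi_1+\beta_2\sin\xi_2)$$

to the transfer function, where $\alpha_k=h_{e_k}+h_{-e_k}$ and $\beta_k=h_{e_k}-h_{-e_k}$. The density of $(h_0,\alpha_1,\alpha_2,\beta_1,\beta_2)$ is at most a constant times the uniform density on $[-2\sigma,2\sigma]^5$. We may therefore estimate probabilities under the latter law, for which the real and imaginary parts are independent.

Fix frequencies $\xi$ and $\xi'$. The two real parts are affine in $(h_0,\alpha_k)$, with determinant $\cos\xi_k'-\cos\xi_k$, for either $k$. The two imaginary parts are affine in $(\beta_1,\beta_2)$, with determinant

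$$J=\sin\xi_1\sin\xi_2'-\sin\xi_2\sin\xi_1'.$$

Under an affine map of the plane with determinant $D$, the preimage of $[-\delta,\delta]^2$ has area $4\delta^2/|D|$. Taking the geometric mean of the bounds for $k=1,2$, we get

$$\Pr\big(|\hat a^h(y,\xi)|\le\delta,\ |\hat a^h(y,\xi')|\le\delta\big)\lesssim\frac{\delta^4}{\sigma^4\Psi},\qquad\Psi=|J|\prod_{k=1}^2|\cos\xi_k-\cos\xi_k'|^{1/2}.\tag{4.1}$$

Substitute $\xi=s+t$ and $\xi'=s-t$, which preserves the uniform measure on the four-dimensional torus. Then $\cos\xi_k-\cos\xi_k'=-2\sin s_k\sin t_k$ and $J=2(J_1-J_2)$, where

$$J_1=\cos s_1\sin t_1\sin s_2\cos t_2,\qquad J_2=\sin s_1\cos t_1\cos s_2\sin t_2.$$

Put $u(\theta)=\ln|\tan\theta|$ and

$$z=\ln|J_1/J_2|=u(t_1)+u(s_2)-u(s_1)-u(t_2).$$

We have $|J_1-J_2|\ge2|J_1J_2|^{1/2}|\sinh(z/2)|\ge|J_1J_2|^{1/2}|z|$. It follows that

$$\Psi\ge4|z|\prod_{\theta\in\{s_1,s_2,t_1,t_2\}}|\sin\theta\cos\theta|.\tag{4.2}$$

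The map $u$ is four-to-one, and $|u'(\theta)|=1/|\sin\theta\cos\theta|\ge2$. Let $\Lambda=4\ln(1/\delta)$. The set where one of the four numbers $|u(\theta)|$ exceeds $\Lambda$, or where $|z|<\delta^4$, has measure $O(\delta^4)$. On this set we bound the probability in (4.1) by $1$. On its complement, (4.2) and a change of variables give

$$\int\frac{ds\,dt}{\Psi}\lesssim\int_{[-\Lambda,\Lambda]^4\cap\{|z|\ge\delta^4\}}\frac{du}{|z|}\lesssim\Lambda^3\ln(4\Lambda/\delta^4)\lesssim\Lambda^4.$$

By Fubini's theorem, $\mathbb EX_\delta^h(y)^2$ is $\delta^{-4}$ times the average of the probability in (4.1) over $(\xi,\xi')$. The lemma follows. □

**Theorem 4.1.** *Fix any Lipschitz blur of the form (1.2). The following statements hold for the perturbed blur $a^h$, uniformly over all regularizers (1.2) with given coefficient bounds, all $\lambda\in[0,1]$, all data and all boxes.*

(i) *Let $h$ be uniform on $[0,\sigma]^5$, with $0<\sigma\le1$, and let $0<p<1$. For each $N$, with probability at least $1-p$ over $h$, Algorithm 1 has expected cost $\tilde O(\sigma^{-8}p^{-2}n)$.*

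(ii) *For Lebesgue-almost every $h\in\mathbb R^5$, there is a finite constant $C_h$ such that $\Gamma^h\le C_h\log^6n$ for all $N\ge2$. Algorithm 1 then has expected cost $\tilde O(n)$, with a constant depending on the perturbed blur.*

*In particular, the nearly linear bound holds for Lebesgue-almost every spatially invariant $(2r+1)\times(2r+1)$ kernel.*

*Proof.* Put $G_k=\int X^h_{2^{-k}}(y)^2\,dy$. Lemma 4.1 gives $\mathbb EG_k\lesssim\sigma^{-4}k^4$. We have $X_\delta\le4X_{\delta'}$ for $\delta\le\delta'\le2\delta$, and $X_\delta\le4$ for $\delta\ge1/2$. Hence

$$\Gamma^h\lesssim1+\max_{1\le k\le\log_2N}G_k.$$

Thus $\mathbb E\Gamma^h\lesssim\sigma^{-4}\log^5n$. Part (i) follows from Markov's inequality and Theorem 3.1.

The series $\sum_kk^{-6}G_k$ has finite expectation, so it is finite almost surely. This proves (ii) on $[0,1]^5$. The initial blur was arbitrary, so the same holds on every translate of that cube. The final assertion follows from Fubini's theorem. □

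**Remark 4.1.** If a single-frame kernel is nonnegative with sum $1$, the perturbation in (i) can be followed by division by $1+\sum_jh_j$. This preserves both properties and increases $\Gamma$ by at most a constant factor.

**Remark 4.2.** Theorem 4.1 is not explained by good conditioning. The transfer function $(1+e^{-\mathrm i\xi_1}+e^{-\mathrm i\xi_2})/3$ has nondegenerate zeros at $\pm(2\pi/3,-2\pi/3)$, and these survive every small perturbation of the kernel. Whenever $\hat a(y,\xi)=0$, a wave of frequency $\xi$, cut off smoothly at distance $\sqrt N$ from $Ny$, shows that the Hessian has an eigenvalue $O(\lambda^2+n^{-1/2})$.

## 5. Concluding Remarks

For generic Lipschitz blurs of fixed support on a periodic two-dimensional grid, the box-constrained problem (1.1) can be solved at the cost of polylogarithmically many applications of the blur. This holds uniformly down to $\lambda=0$, and includes any fixed number of frames. The blur enters the cost bound through the size of the set where its transfer function is small, and spatial invariance is not needed.

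The result is a complexity theorem, and we report no numerical experiments. The power of the logarithm is large, the solver of Ref. [7] uses fast matrix multiplication, and rounding errors have not been analysed. The constants also depend on the support radius.

The main case not covered is a transfer function that vanishes on a curve. For the exactly symmetric averaging kernels used in Ref. [3], $\Gamma$ is at least of order $\sqrt n$, and Theorem 3.1 gives no improvement. The nearly linear bound does hold for almost all perturbations of these kernels, with a constant that depends on the perturbation.
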